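# Two Reference Coordinates per Observation: A Sharp Threshold for Deep Limit Model-free Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deep Limit Model-free (DLMF) method of Wu and Politis fits a network $H(X,Z)$ to a response $Y$ by least squares, where $Z\in\mathbb R^p$ is a simulated reference variable. The law of $H(x,Z)$ is then used as the predictive distribution. Since $Z$ is independent of the data, the population minimizer ignores it, and the method can succeed only by overfitting. We ask how large $p$ must be for a typical network that fits $n$ observations to generate the correct conditional distribution. If the first layer takes absolute values of orthogonal projections of $Z$, then $p\ge(2+\varepsilon)n$ suffices. A typical ReLU fit then estimates a smooth conditional density at the minimax rate, up to logarithms, and gives asymptotically valid prediction intervals. The constant 2 is sharp: when $p/n\to\gamma\in(1,2)$, a typical exact fit is inconsistent even in a one-parameter family. Without the absolute values, $p/n\to\infty$ suffices for a first layer of fixed width, and no finite ratio does.

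## 1 Introduction

Prediction in regression starts from i.i.d. pairs $\{(X_i,Y_i)\}_{i=1}^n$ and asks for the distribution of a future response given $X=x$. One way to report this distribution is through a generator: a function $H$ such that $H(x,Z)$ has the required law when $Z\sim N(0,I_p)$. Its quantiles give a prediction interval (PI).

The noise-outsourcing lemma provides a generator $H_0$ and variables $Z_i$ with $Y_i=H_0(X_i,Z_i)$. Motivated by this, Wu and Politis (2024) train a Deep Neural Network (DNN) by minimizing

$$\mathcal R_n(H)=\frac1n\sum_{i=1}^n\big(Y_i-H(X_i,Z_i)\big)^2. \tag{1}$$

The outsourced variables are not observed, so their algorithm simulates the $Z_i$ independently of the data. The dimension $p$ is left as a tuning parameter.

This substitution changes the problem. For a simulated $Z$,

$$\mathbb E\big(Y-H(X,Z)\big)^2=\mathbb E\operatorname{Var}(Y|X)+\mathbb E\big(H(X,Z)-\mathbb E(Y|X)\big)^2 .$$

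Hence a fit whose excess risk tends to zero collapses to the conditional mean. The consistency proof of Wu and Politis uses $Y=H_0(X,Z)$, and so does not cover simulated variables. The identity leaves room, however, for networks that drive (1) to zero. This suggests our question: *among the networks that fit the simulated pairing, does a typical one generate the right distribution, and how many reference coordinates does it need?*

For networks that discard the signs of their projections of $Z$, the answer is two coordinates per observation. Above this threshold, simulated variables cannot be reliably distinguished from outsourced ones, whatever the rest of the network computes. Below it, the typical fit can have a bias that does not vanish.

Existing guarantees for conditional generators replace (1) with a loss that compares distributions; see Zhou et al. (2023), Shen and Meinshausen (2025) and Chai et al. (2026). Nakkiran and Bansal (2020) conjectured that interpolating classifiers reproduce features of the conditional label distribution. Harel et al. (2024) determined the error of typical interpolating threshold networks under independent binary label noise. We keep the loss (1) and obtain the whole conditional density of a continuous response, with a nearly optimal rate.

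The closest technical work concerns phase retrieval. For one projection, Mondelli and Montanari (2019) located the real weak-recovery threshold at $n=p/2$, using a second moment bound and a spectral estimator. Our constant comes from the same phenomenon, and we use both ideas. For several projections and a fixed link, Troiani et al. (2024) and Kovačević et al. (2025) found algorithmic thresholds. Montanari and Zhou (2022) used second moments to show that Gaussian data have projections with prescribed empirical laws.

Our problem needs two things beyond these results. The first is a high-probability *lower* bound on a likelihood ratio, uniform over all links, all noise levels and a growing number of projections. The second is an analysis of the fitted network below the threshold, when the responses are independent of $Z$.

Section 2 defines typical fits. Section 3 gives the positive results, and Section 4 shows that their conditions are sharp. Section 5 concludes. Appendix A states the results we quote, and Appendix B contains the proofs.

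## 2 DLMF with simulated reference variables

### 2.1 Networks and typical fits

Throughout, $Y$ has conditional density $f_0(y|x)$, and $Z_1,\dots,Z_n$ are i.i.d. $N(0,I_p)$, independent of the data. We consider networks

$$H_{\theta,W}(x,z)=G_\theta(x,Wz),$$

where $W$ is a $k\times p$ matrix with orthonormal rows. Any DNN whose first layer has width $k\le p$ is of this form: factor its weights on $z$ as $AW$ and include $A$ in $\theta$. Under Gaussian initialization, $W$ is uniformly distributed and independent of $A$. We write $dW$ for the uniform law and $\Pi$ for the initial law of $\theta$. All these objects may depend on $n$.

We call the network **folded** if $G_\theta(x,u)$ depends on $u$ only through $|u_1|,\dots,|u_k|$. An absolute value is a pair of ReLU units with opposite weights. Folding loses no conditional distribution, since $|u_1|$ has a continuous law and can be transformed to a uniform variable.

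When $p$ is large, (1) has many minimizers. A **typical fit** $\widehat H=H_{\hat\theta,\widehat W}$ is a draw from the distribution proportional to

$$\exp\Big\{-\frac{n\,\mathcal R_n(H_{\theta,W})}{2\tau^2}\Big\}\,\Pi(d\theta)\,dW. \tag{2}$$

Here $\tau>0$ is a tolerance for the residuals. For small $\tau$, (2) is a soft version of conditioning the initialization on fitting the data. Probability statements refer to the data, the $Z_i$ and this draw.

### 2.2 The connection with likelihood

Let $\varphi_\tau$ be the $N(0,\tau^2)$ density and let $U\sim N(0,I_k)$. Define

$$f_\theta(y|x)=\mathbb E\,\varphi_\tau\big(y-G_\theta(x,U)\big),\qquad
L_\theta=\int\prod_{i=1}^n\frac{\varphi_\tau(Y_i-G_\theta(X_i,WZ_i))}{f_\theta(Y_i|X_i)}\,dW .$$

Thus $f_\theta$ is the generated distribution, smoothed at scale $\tau$. The $\theta$-marginal of (2) is proportional to

$$\mathcal M(d\theta)=L_\theta\prod_{i=1}^n\frac{f_\theta(Y_i|X_i)}{f_0(Y_i|X_i)}\,\Pi(d\theta). \tag{3}$$

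Given the data, $L_\theta$ has mean one. This is the unbiasedness behind approximate Bayesian computation and pseudo-marginal methods (Andrieu and Roberts, 2009). Those methods keep redrawing their simulated variables. DLMF draws them once, so we must determine when a single realization of $L_\theta$ is not too small.

## 3 When simulated reference variables suffice

### 3.1 Simulated and outsourced variables

We consider two regimes, each with a quantity $c_n$:

- **A1** The networks are folded, $\liminf p/n>2$ and $k^4/n\to0$. Put $c_n=k^2$.
- **A2** The networks are arbitrary, $p/n\to\infty$ and $k^2\le n$. Put $c_n=k^2+kn^2/p$.

The following inequality is the reason why the constant in A1 does not depend on $k$.

**Lemma 3.1.** *Let $A$ be a symmetric matrix with $0\preceq A\prec I_k$, and let $D$ be diagonal with independent uniform signs. Then*

$$\mathbb E\det(I-AD)^{-1}\le\det(I-A^2)^{-1}.$$

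**Theorem 3.1.** *Suppose $f_0\le\rho_nf_\theta$ with $\rho_n\to1$. Under A1 or A2,*

$$\big(\log(1/L_\theta)\big)_+=O_P(c_n).$$

*Under A1 we also have $\mathbb EL_\theta^2\le e^{O(k^2)}$. These bounds depend only on the sequences $p$, $k$ and $\rho_n$. In particular, they are uniform over measurable $G_\theta$ and over $\tau>0$.*

**Remark 3.1.** Take A1 with $k$ fixed and $f_0=f_\theta$. Then $L_\theta$ is the likelihood ratio between two laws of $\{(X_i,Y_i,Z_i)\}_{i=1}^n$. In the first, $Y_i=G_\theta(X_i,WZ_i)+N(0,\tau^2)$ for a hidden uniform $W$. In the second, the $Z_i$ are simulated independently. Theorem 3.1 shows that these laws are mutually contiguous: an event has probability tending to one under either law exactly when it does under the other. In this sense the substitution made by DLMF is legitimate.

### 3.2 An error bound for typical fits

Let $d_H^2(\theta)=\frac12\iint(\sqrt{f_\theta}-\sqrt{f_0})^2\,dy\,dP_X$ be the squared Hellinger distance. We assume:

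- **B1** $Y\in[0,1]$ and $|G_\theta|\le2$. The parameter space $\Theta$ is partitioned into cells of $\Pi$-mass at least $e^{-\mathcal N}$, and $\|G_\theta-G_{\theta'}\|_\infty\le\tau^2/n$ within each cell.
- **B2** Some $\theta^*$ satisfies $f_0\le(1+o(1))f_{\theta^*}$ uniformly. Put $\kappa=\mathbb E\log\{f_0(Y|X)/f_{\theta^*}(Y|X)\}$.

**Theorem 3.2.** *Under B1, B2 and either A1 or A2,*

$$d_H^2(\hat\theta)=O_P(\varepsilon_n^2),\qquad \varepsilon_n^2=\kappa+\frac{\mathcal N+c_n}{n}.$$

*If $\varepsilon_n\to0$, then $\mathcal R_n(\widehat H)\le4\tau^2$ with probability tending to one.*

Under A1, the $kp$ weights that memorize the sample add only $k^2/n$ to the error. Under A2 they add a further $kn/p$.

### 3.3 ReLU networks and prediction intervals

For a concrete rate we assume:

- **C1** $(X,Y)\in[0,1]^{d+1}$, and on this cube $f_0$ is $\beta$-Hölder and bounded away from zero, for some $\beta>0$.
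- **C2** $G_\theta$ is a ReLU network with inputs $x$ and $\min(|u_j|,3)$, $j\le k=2\lceil C_1\log n\rceil$, and with output clipped to $[-2,2]$. It has depth $\lceil C_2\log n\rceil$ and width $n$. Under $\Pi$, a uniformly chosen set of $\Upsilon=\lceil C_3n^{(d+1)/(2\beta+d+1)}\log^2n\rceil$ parameters is i.i.d. uniform on $[-1,1]$, and the others are zero.

**Corollary 3.1.** *Assume C1 and C2 with suitable constants $C_1,C_2,C_3$. Let $\tau=n^{-a}$ for a fixed $a\ge2$, and let $\liminf p/n>2$. Then $\mathcal R_n(\widehat H)\le4n^{-2a}$ with probability tending to one, and*

$$d_H(\hat\theta)=O_P\big(n^{-\beta/(2\beta+d+1)}\log^2n\big).$$

*Let $\widehat{\mathcal I}_\alpha(x)$ be the equal-tailed $1-\alpha$ quantile interval of $\widehat H(x,Z)$. The same rate holds for the $L^2(P_X)$ norm of the conditional coverage error*

$$x\mapsto\sup_{\alpha}\Big|\int_{\widehat{\mathcal I}_\alpha(x)}f_0(y|x)\,dy-(1-\alpha)\Big|.$$

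Apart from the logarithm, the Hellinger rate is the classical minimax rate for a $\beta$-smooth conditional density in $d+1$ variables.

## 4 Sharpness of the threshold

Both conditions on $p/n$ are already needed for scale families without covariates. Take $k=1$, and let $w$ be uniform on the unit sphere. Let $\theta$ have a continuous positive density $\pi$ on $(0,\infty)$, with $\theta\pi(\theta)$ bounded. We compare two models:

- **Model-1 (not folded):** $H(z)=\theta\,w^\top z$ and $Y\sim N(0,1)$.
- **Model-2 (folded):** $H(z)=\theta\,|w^\top z|$ and $Y\sim|N(0,1)|$.

In both, the generated law is correct exactly when $\theta=1$. For $p>n$, the law of $\hat\theta$ under (2) has a limit as $\tau\downarrow0$. It describes a typical exact fit.

**Theorem 4.1.** *Let $p/n\to\gamma\in(1,\infty)$, and let $\hat\theta$ be the scale of a typical exact fit.*

*(a) In Model-1, $\hat\theta^2\to\gamma/(\gamma-1)$ in probability.*

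*(b) In Model-2 with $\gamma<2$, there is $c(\gamma)>0$ such that $\mathbb P(\hat\theta\ge1+c(\gamma))\to1$.*

*(c) In Model-2 with $\gamma>2$, $\hat\theta\to1$ in probability.*

For example, at $p=3n$ a nominal 95% PI has limiting coverage 98.4% in Model-1 and 95% in Model-2. In case (b), every fitted quantile is too large by a factor bounded away from one.

**Remark 4.1.** The bias has the same source in (a) and (b). Project two independent exact fits onto the span of $Z_1,\dots,Z_n$. The proof shows that correlation between these projections inflates $\hat\theta$. In Model-1 they coincide. In Model-2 each fit may choose $n$ signs, but a spectral obstruction keeps the projections correlated when $p<2n$.

## 5 Conclusion

Least squares on independently simulated reference variables can learn a conditional distribution. For folded networks a typical fit does so once $p/n$ exceeds 2, and this constant cannot be lowered.

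These results concern the distribution (2). We do not claim that SGD or Adam samples from it, or that it can be sampled efficiently. The experiments of Wu and Politis use $p\le25$ and lie outside our regime. We also leave open the critical ratio $\gamma=2$ and the range $\gamma\le1$.

## Appendix A: Quoted results

Let $\mathbf Z$ be the $n\times p$ matrix with rows $Z_i^\top$, and let $S=\mathbf Z\mathbf Z^\top$. For matrices, $\|\cdot\|$ is the operator norm.

**Theorem A.1** (Muirhead, 1982; Eaton, 1989; Halko et al., 2011, for (v)). *Let $p\ge n+k$ and $n\ge\max(k,2)$.*

*(i) For independent uniform $W,W'$ and $Q=WW'^\top$, $\det(I-QQ^\top)$ is distributed as a product of independent $\mathrm{Beta}((p-k-j+1)/2,\,k/2)$ variables, $1\le j\le k$.*

*(ii) An $n\times k$ corner $V$ of a uniform $p\times p$ orthogonal matrix has density proportional to $\det(I-V^\top V)^{(p-n-k-1)/2}$ on $\{V^\top V\prec I\}$.*

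*(iii) If $E$ is a fixed $n\times k$ matrix with orthonormal columns, then $(E^\top S^{-1}E)^{-1}$ is standard Wishart with $p-n+k$ degrees of freedom.*

*(iv) The lower triangular Cholesky factor $\Gamma$ of $S$ has independent entries, with $\Gamma_{ii}^2\sim\chi^2_{p-i+1}$ and standard normal entries below the diagonal.*

*(v) $\mathbb P(\|S^{-1}\|^{1/2}>t)\le\{e\sqrt p/((p-n+1)t)\}^{p-n+1}$. Hence $\mathbb E\|S^{-1}\|^2=O(n^{-2})$ if $p/n\to\gamma>1$.*

**Theorem A.2** (Bakry and Émery, 1985; Otto and Villani, 2000). *Let $\mu$ have density $e^{-V}$ on an open convex set, with $\nabla^2V\succeq I$. For smooth $g$, $\operatorname{Var}_\mu g\le\int|\nabla g|^2d\mu$. If $g>0$ and $d\nu=g\,d\mu$ is a probability measure, the quadratic Wasserstein distance satisfies $\mathcal W_2^2(\nu,\mu)\le\int|\nabla\log g|^2d\nu$.*

**Theorem A.3** (Kovačević et al., 2025, Theorem 4.1, for one index; extending Lu and Li, 2020, and Mondelli and Montanari, 2019). *Let $A$ be an $n\times p$ standard Gaussian matrix, with $p/n\to\gamma\in(0,\infty)$. Let $z_i$ be a fixed bounded function of $A_{i1}$ and independent standard normal noise, not almost surely zero. Let $z_+$ be the right endpoint of its support. For $\lambda>z_+$ put*

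$$\psi(\lambda)=\lambda\Big(\gamma+\mathbb E\frac{z_1}{\lambda-z_1}\Big),\qquad R(\lambda)=\lambda\,\mathbb E\frac{z_1A_{11}^2}{\lambda-z_1}.$$

*Let $\bar\lambda$ minimize $\psi$, and put $\zeta(\lambda)=\psi(\max(\lambda,\bar\lambda))$. If $\lambda^*>z_+$ solves $\zeta=R$, then the top eigenvalue of $A^\top\operatorname{diag}(z)A/n$ converges almost surely to $\zeta(\lambda^*)$.*

**Theorem A.4** (Schmidt-Hieber, 2020, Theorem 5). *A $\beta$-Hölder function on $[0,1]^r$ can be approximated uniformly within $\epsilon$ by a ReLU network with parameters in $[-1,1]$, depth $O(\log(1/\epsilon))$, width $O(\epsilon^{-r/\beta})$ and $O(\epsilon^{-r/\beta}\log(1/\epsilon))$ nonzero parameters.*

## Appendix B: Proofs

### Proof of Lemma 3.1

Put $B=(I+A)(I-A)^{-1}\succ0$. Let $J$ be the set of negative signs of $D$, let $E_J$ be the coordinate projection onto $J$, and let $B_J$ be the corresponding principal submatrix. Then

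$$I-AD=(I-A)\{I+(B-I)E_J\},$$

so $\det(I-AD)=\det(I-A)\det B_J$. Fischer's inequality $\det B\le\det B_J\det B_{J^c}$ gives

$$2^{-k}\sum_J\frac1{\det B_J}\le\frac{2^{-k}\sum_J\det B_{J^c}}{\det B}=\frac{2^{-k}\det(I+B)}{\det B}=\frac1{\det(I+A)}.$$

The last step uses $I+B=2(I-A)^{-1}$. Divide by $\det(I-A)$. ∎

### Proof of Theorem 3.1

Put

$$h_i(u)=\frac{\varphi_\tau(Y_i-G_\theta(X_i,u))}{f_\theta(Y_i|X_i)},$$

and let $h$ denote a generic copy. Inner products $(\cdot,\cdot)$ and norms of functions refer to $N(0,I_k)$. Each $h$ is positive and bounded, with $(h,1)=1$.

If $f_0\le\rho f_\theta$, integration over $Y$ gives $\mathbb Eh(u)\le\rho$ for every $u$. By Jensen's inequality,

$$\mathbb E|(h,g)|^q\le\rho\|g\|_q^q\qquad(q\ge1). \tag{4}$$

Steps 1–4 treat A1. Choose $\delta\in(0,1)$ so that, for large $n$, we have $\rho_n\le\rho:=1+\delta$ and $p-2k\ge2(1+3\delta)n$. Constants $C$ depend only on $\delta$.

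**Step 1: two copies of $W$.** Write

$$Q=WW'^\top=O\operatorname{diag}(s)O'^\top,\qquad \Delta=\prod_{l=1}^k(1-s_l^2)^{-1}.$$

Almost surely all $s_l<1$. Let $\mathsf H_\alpha$ be the orthonormal Hermite polynomials, and put $g_\alpha(u)=\mathsf H_\alpha(O^\top u)$ and $g'_\alpha(u)=\mathsf H_\alpha(O'^\top u)$. Mehler's formula gives, for the degree-$j$ component $h^{(j)}$ of $h$,

$$\mathbb E_Z\big[h^{(j)}(WZ)h^{(j)}(W'Z)\big]=\sum_{|\alpha|=j}s^\alpha(h,g_\alpha)(h,g'_\alpha).$$

Components of different degrees are uncorrelated.

Let $Pg=\mathbb E_D[g\circ D]$ be the orthogonal projection onto folded functions. Since $h$ is folded, $(h,g)=(h,Pg)$. By (4), the expectation of the last display is at most $\rho b_j$, where

$$b_j=\frac12\sum_{|\alpha|=j}s^\alpha\big(\|Pg_\alpha\|_2^2+\|Pg'_\alpha\|_2^2\big).$$

Here $b_0=1$, and $b_j=0$ for odd $j$.

We have $\|Pg\|_2^2=\mathbb E_D(g,g\circ D)$. An orthogonal matrix acts on Hermite polynomials of degree $j$ as its $j$th symmetric tensor power. Hence $\sum_{|\alpha|=j}s^\alpha(g_\alpha,g_\alpha\circ D)$ is the trace of the $j$th symmetric power of $\operatorname{diag}(s)O^\top DO$. These traces have generating function $\det(I-tO\operatorname{diag}(s)O^\top D)^{-1}$. Applying Lemma 3.1 for $O$ and for $O'$ yields

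$$\sum_jt^jb_j\le\prod_l(1-t^2s_l^2)^{-1}\qquad(t\ge0,\ t\max_ls_l<1). \tag{5}$$

Taking $t=1$ gives

$$\mathbb E[h(WZ)h(W'Z)]\le1+\rho(\Delta-1)\le\Delta^\rho. \tag{6}$$

We also need

$$\sum_{j\ge4}b_j\le4(\Delta-1)^2. \tag{7}$$

To prove it, put $q=\|Q\|_F^2\le\Delta-1$. If $0<q\le1/2$, take $t^2=1/(2q)\ge1$ in (5). The right side is then at most 2, so the sum in (7) is at most $t^{-4}=4q^2$. If $q>1/2$, the sum is at most $\Delta-1\le2(\Delta-1)^2$.

**Step 2: a supermartingale.** We add the observations one at a time, as in Talagrand's (2011) treatment of perceptron models. Put

$$\ell_m(W)=\prod_{i\le m}h_i(WZ_i),\qquad L_m=\int\ell_m\,dW,$$

$$N_m=\iint\Delta^{\rho(n-m)+\delta n}\,\ell_m(W)\ell_m(W')\,dW\,dW'.$$

Thus $L_0=1$ and $L_n=L_\theta$. By (6), $N_m$ is a nonnegative supermartingale.

A $\mathrm{Beta}(a,k/2)$ variable is stochastically larger than a $\mathrm{Beta}(a,k)$ variable. For $0<t<a$, its moment of order $-t$ is therefore at most

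$$\prod_{i=0}^{k-1}\frac{a+i}{a+i-t}\le(1-t/a)^{-k}.$$

Apply Theorem A.1(i) with $t=(1+2\delta)n$ and $a\ge(1+3\delta)n$. This gives

$$\mathbb EL_n^2\le\mathbb EN_n\le N_0\le(4/\delta)^{k^2},$$

which is the second moment bound.

**Step 3: one more observation.** Let $\mathbb E_m$ and $\mathbb P_m$ condition on the first $m$ triples $(X_i,Y_i,Z_i)$. Let $\langle\cdot\rangle$ average over independent $W,W'$ with density $\ell_m/L_m$. Put

$$V_m=1+\log(N_m/L_m^2)\ge1.$$

Since $\langle\Delta^{\delta n}\rangle\le e^{V_m}$, Markov's inequality shows that $\log\Delta$ is stochastically smaller than $(V_m+\mathcal E)/(\delta n)$, with $\mathcal E$ standard exponential. Using $(e^x-1)^2\le x^2e^{2x}$ for $x\ge0$, we obtain

$$\langle(\Delta-1)^2\rangle\le CV_m^2/n^2\qquad\text{if }\max(V_m,4)\le\delta n. \tag{8}$$

The ratio $r_{m+1}=L_{m+1}/L_m=\langle h_{m+1}(WZ_{m+1})\rangle$ has conditional mean one. Split $r_{m+1}-1=r'+r''$ into the contributions of degree 2 and of degrees at least 4. By (7),

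$$\mathbb E_mr''^2\le4\rho\langle(\Delta-1)^2\rangle.$$

By folding, $h^{(2)}(u)=\frac12\sum_ja_j(u_j^2-1)$ with $a_j=(h,u_j^2-1)$, and (4) gives $\mathbb Ea_j^4\le60\rho$. Given the $a_j$, the variable $r'$ is a centered Gaussian quadratic form with variance $\frac12\sum_{j,l}a_ja_l\langle Q_{jl}^2\rangle$. The fourth moment of such a form is at most 15 times its squared variance. Hölder's inequality then gives

$$\mathbb E_mr'^4\le225\rho\langle\|Q\|_F^2\rangle^2\le225\rho\langle(\Delta-1)^2\rangle.$$

Now use (6) for the variance, and apply Markov's inequality to $r'$ and $r''$ separately. Under the condition in (8),

$$\mathbb E_m(r_{m+1}-1)^2\le\frac{CV_m}{n},\qquad \mathbb P_m\big(|r_{m+1}-1|>\tfrac12\big)\le\frac{CV_m^2}{n^2}. \tag{9}$$

**Step 4: the lower tail.** Fix $\eta\in(0,1)$, let $C$ be as in (9), and define

$$K_m=1+\log(N_0/\eta)-2\sum_{i\le m}\mathbf 1\{|r_i-1|\le\tfrac12\}\log r_i,\qquad b=\frac{e^{4C}K_0}{\eta}=O(k^2).$$

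Let $m_*$ be the first $m$ at which $N_m>N_0/\eta$, or $|r_m-1|>1/2$, or $K_m>b$.

For $m<m_*$ we have $K_m=1+\log\{N_0/(\eta L_m^2)\}$, and so $1\le V_m\le K_m\le b$. Thus (9) applies for large $n$. Also $K_{m_*}\ge1-2\log(3/2)>0$.

For all $x>-1$,

$$-2\cdot\mathbf 1\{|x|\le\tfrac12\}\log(1+x)\le-2x+4x^2.$$

Hence $\mathbb E_mK_{m+1}\le(1+4C/n)K_m$ on $\{m<m_*\}$, and $\mathbb EK_{n\wedge m_*}\le e^{4C}K_0$.

We bound the three causes of stopping by the supermartingale maximal inequality, by (9), and by Markov's inequality, respectively:

$$\mathbb P(m_*\le n)\le\eta+Cb^2/n+\eta=2\eta+o(1).$$

On $\{m_*>n\}$ we have $\log(1/L_n)\le b/2$. This proves the claim under A1.

**Step 5: the regime A2.** Given the data, draw $U_i$ independently with density $h_i$ relative to $N(0,I_k)$, independently of $\mathbf Z$. Let $\mathbf U$ have rows $U_i^\top$, and put $\Sigma=\mathbf U^\top\mathbf U$ and $M=\mathbf U^\top S^{-1}\mathbf U$.

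By Theorem A.1(ii), the law of $\mathbf ZW^\top$ given $\mathbf Z$ has a density relative to the standard Gaussian. Its value at $\mathbf U$ is

$$L^*=F\,e^{\operatorname{tr}\Sigma/2}\det(I-M)^{(p-n-k-1)/2}\,\mathbf 1\{M\prec I\},\qquad F=\frac{(\det S)^{-k/2}}{\mathbb E(\det S)^{-k/2}}.$$

The constant is identified at $\mathbf U=0$, because $\mathbf ZW^\top$ is unconditionally standard Gaussian. It follows that $L_\theta=\mathbb E(L^*\mid\text{data},\mathbf Z)$. The conditional Markov inequality gives $\mathbb P(L_\theta<t/2)\le2\mathbb P(L^*<t)$, so it suffices to bound $L^*$ from below.

By Theorem A.1(iv), $\log\det S$ is a sum of $n$ independent log-chi-square variables. Their cumulant generating functions have second derivative $O(1/p)$ on $[-k/2,0]$. Thus $\mathbb E\log(1/F)=O(nk^2/p)$. Since $\mathbb E(\log F)_+\le1$, we get $\log F\ge-O_P(k^2)$.

Unconditionally, the $U_i$ are i.i.d. with density at most 2 relative to the Gaussian. Hence $\|\mathbb E\Sigma\|\le2n$ and $\mathbb E\|\Sigma-\mathbb E\Sigma\|_F^2\le6nk^2$, so $\|\Sigma\|=O_P(n)$.

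By Theorem A.1(iii), $M=\Sigma^{1/2}T^{-1}\Sigma^{1/2}$ for a Wishart matrix $T$ with $p-n+k$ degrees of freedom. Thus $\|pT^{-1}-I\|=O_P(\sqrt{k/p}+n/p)$ and $\|M\|=O_P(n/p)$. When $\|M\|\le1/2$,

$$2\log(L^*/F)\ge\operatorname{tr}\Sigma-p\operatorname{tr}M-p\operatorname{tr}M^2\ge-O_P\big(kn\sqrt{k/p}+kn^2/p\big).$$

Finally, $kn\sqrt{k/p}\le k^2+kn^2/p$. ∎

### Proof of Theorem 3.2

We follow the scheme of Ghosal et al. (2000), with the square-root bound of Walker (2004).

Suppose that every $\theta$ in a set $B$ satisfies $f_0\le\rho_nf_\theta$, with $\rho_n\to1$, and $\mathbb E\log(f_0/f_\theta)\le\kappa'$. We claim that

$$\mathcal M(\Theta)\ge\Pi(B)\exp\{-O_P(n\kappa'+c_n)\}. \tag{10}$$

The negative part of $\sum_i\log(f_0/f_\theta)(Y_i|X_i)$ has mean at most 1, so its positive part has mean at most $n\kappa'+1$. Combine this with Theorem 3.1. For each $\eta>0$ there is $C$ such that, for every $\theta\in B$ and large $n$, the density in (3) exceeds $e^{-C(n\kappa'+c_n)}$ with probability at least $1-\eta$. By Fubini's theorem and Markov's inequality, with probability at least $1-2\eta$ this holds on at least half of the $\Pi$-mass of $B$. This proves (10).

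Within a cell, B1 gives $|\log(f_\theta/f_{\theta'})|\le3/n$ for $y\in[0,1]$. Apply (10) to the cell containing $\theta^*$. We obtain $\mathcal M(\Theta)\ge\exp\{-O_P(n\varepsilon_n^2)\}$.

Now let a cell $B$ contain some $\theta'$ with $d_H^2(\theta')>t$. Average over $\mathbf Z$ first, using Jensen's inequality and $\mathbb E(L_\theta\mid\text{data})=1$. This gives

$$\mathbb E\sqrt{\mathcal M(B)}\le e^{3/2}\big(1-d_H^2(\theta')\big)^n\le e^{3/2-nt}.$$

There are at most $e^{\mathcal N}$ cells, so

$$\mathbb E\sqrt{\mathcal M(d_H^2>t)}\le e^{3/2+\mathcal N-nt}.$$

Taking $t$ to be a large multiple of $\varepsilon_n^2$ proves the first claim.

For the second, regard $\mathcal M$ as the measure on $(\theta,W)$ with density $\prod_i\varphi_\tau(Y_i-H_{\theta,W}(X_i,Z_i))/f_0(Y_i|X_i)$. Integrating over the responses gives

$$\mathbb E\,\mathcal M(\mathcal R_n>4\tau^2)\le\mathbb P(\chi_n^2>4n)\le e^{-n/2}.$$

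The total mass is at least $e^{-o_P(n)}$, which proves the claim. ∎

### Proof of Corollary 3.1

We build a network that performs rejection sampling. Put $\epsilon=n^{-\beta/(2\beta+d+1)}$ and $J=k/2$. Let $\phi_+$ and $\Phi_+$ be the density and distribution function of $|N(0,1)|$. Define

$$g(x,t)=\Phi_+^{-1}\Big(\frac{f_0(t|x)}{K\phi_+(t+1)}\Big),\qquad(x,t)\in[0,1]^{d+1},$$

where the constant $K$ makes the argument at most $1/2$. This function is $\beta$-Hölder and bounded away from zero. Let $\hat g$ approximate it within $\epsilon$, as in Theorem A.4.

For $j\le J$, put $T_j=\min(|u_j|,3)-1$. A bar denotes clipping to $[0,1]$. Set

$$A_j=\min\big\{\hat g(x,\bar T_j)-\min(|u_{J+j}|,3),\ T_j+1/n,\ 1+1/n-T_j\big\},$$

$$I_j=\min\{1,n^{a+2}(A_j)_+\},\qquad G_{\theta^*}=\sum_{j\le J}\Big(T_j+1-3(1-I_j)-3\sum_{l<j}I_l\Big)_+-1,$$

and clip the output to $[-2,2]$. The factor $n^{a+2}$ is produced by $O(\log n)$ doubling layers. So this network belongs to the class in C2 when $C_2,C_3$ are large enough in terms of $C_1$.

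Let $u$ be standard normal. Uniformly in $x$, we have $\mathbb P(A_j>0)\ge1/(2K)$ and $\mathbb P(0<I_j<1)=O(n^{-a-2})$. Take $C_1\ge2K(a+1)$. Outside an event of probability $O(n^{-a-1})$, the output is then the first $T_j$ with $A_j>0$.

That variable has density proportional to $\phi_+(t+1)\Phi_+(\hat g(x,\bar t))$ on $(-1/n,1+1/n)$. After normalization, this density is $f_0(\bar t|x)(1+O(\epsilon))$.

Now convolve with $\varphi_\tau$. The exceptional event changes the smoothed density by $O(n^{-a-1}/\tau)=O(1/n)$. Since $\tau\le n^{-2}$, we obtain $f_{\theta^*}/f_0=1+O(\epsilon)$ uniformly on $[0,1]^{d+1}$. Moreover, $f_{\theta^*}(\cdot|x)$ has mass $O(1/n)$ outside $[0,1]$. So B2 holds, with

$$\kappa=\mathbb E\Big[\log\frac{f_0}{f_{\theta^*}}-1+\frac{f_{\theta^*}}{f_0}\Big]+O(1/n)=O(\epsilon^2).$$

The inputs and parameters are bounded, so $G_\theta$ is $n^{O(\log n)}$-Lipschitz in $\theta$. Partition $\Theta$ first by the set of active parameters, and then into equal cubes of side $n^{-O(\log n)}$. This gives B1 with $\mathcal N=O(\Upsilon\log^2n)=O(n\epsilon^2\log^4n)$. Theorem 3.2 now gives the first two claims.

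Finally, $f_0$ is bounded and $\tau\le n^{-2}$. Hence the Kolmogorov distance between the law of $\widehat H(x,Z)$ and $f_0(\cdot|x)$ is at most

$$\tfrac12\int|f_{\hat\theta}(y|x)-f_0(y|x)|\,dy+O(1/n).$$

The coverage error is at most twice this distance. Its $L^2(P_X)$ norm is therefore $O(d_H(\hat\theta)+1/n)$. ∎

### Proof of Theorem 4.1

Write $Y=(Y_1,\dots,Y_n)$, so that $|Y|^2/n\to1$ in probability. The symbol $\circ$ here denotes the entrywise product.

**Step 1: the exact fit.** The vector $b=\theta w$ has initial density proportional to $|b|\pi(|b|)\,|b|^{-p}$. Write $b=\mathbf Z^\top S^{-1}u+v$, with $u=\mathbf Zb$ and $v\in\ker\mathbf Z$. This change of variables has constant Jacobian.

The exponential factor in (2) depends only on $u$. As $\tau\downarrow0$, it is proportional to an approximate identity giving equal weight to the points $u=\sigma\circ Y$. Here $\sigma$ ranges over $\{\pm1\}^n$ in Model-2, and $\sigma=(1,\dots,1)$ in Model-1. The integrals over $v$ are continuous in $u\ne0$, by dominated convergence.

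Hence the limit exists. It gives $(\sigma,v)$ a density proportional to $\theta\pi(\theta)\,\theta^{-p}$, where

$$\theta^2=\frac{|Y|^2}{T_\sigma}+|v|^2,\qquad T_\sigma=\frac1{e_\sigma^\top S^{-1}e_\sigma},\qquad e_\sigma=\frac{\sigma\circ Y}{|Y|}.$$

First omit the factor $\theta\pi(\theta)$. Polar integration in $v$ shows that $\sigma$ has probability proportional to $T_\sigma^{n/2}$. It also shows that $|Y|^2/(T_\sigma\theta^2)$ is an independent $\mathrm{Beta}(n/2,(p-n)/2)$ variable. Thus

$$\hat\theta^2=(1+o_P(1))\,p/T_\sigma. \tag{11}$$

Since $T_\sigma$ lies between the extreme eigenvalues of $S$, the variable $\hat\theta$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. The omitted factor is bounded above, and is bounded away from zero on compact sets. Restoring it therefore preserves statements whose probability tends to one, and we may omit it in (a) and (b).

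In Model-1, $T_\sigma\sim\chi^2_{p-n+1}$ by Theorem A.1(iii). This proves (a). Steps 2–5 prove (b).

**Step 2: a spectral statistic.** Let $t_i=c_K\min(Y_i^2-1,K)$, with $c_K>0$ chosen so that $\mathbb Et_1^2=\gamma$. As $K\to\infty$,

$$c_K\to\sqrt{\gamma/2}<1,\qquad \mathbb E[t_1(Y_1^2-1)]\to\sqrt{2\gamma}>\gamma.$$

Fix $K$ with $c_K<1$ and $\mathbb E[t_1(Y_1^2-1)]>\gamma$. Put $z_i=t_i/(1+t_i)$. This is a truncation of the optimal preprocessing of Mondelli and Montanari (2019). It is bounded and has an atom at $z_+\in(0,1)$.

For a matrix $B$ with $n$ rows, let $\Lambda(B)$ be the positive part of the top eigenvalue of $B^\top\operatorname{diag}(z)B/n$. It depends on $B$ only through $BB^\top$. For matrices of equal size,

$$|\Lambda(B)-\Lambda(B')|\le C(\|B\|+\|B'\|)\,\|B-B'\|/n. \tag{12}$$

In Theorem A.3, $\psi'(1)=\gamma-\mathbb Et_1^2=0$. So $\bar\lambda=1$ and $\psi(1)=\gamma+\mathbb Et_1>0$. The function $R$ decreases from $+\infty$. We apply the theorem to two matrices.

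- For $\mathbf Z$, which is independent of $Y$, we have $R(1)=\mathbb Et_1<\psi(1)$. Hence $\lambda^*<1$.
- For the standard Gaussian matrix $[\sigma\circ Y,\mathbf Z]$, with $\sigma$ uniform and independent, we have $R(1)=\mathbb E[t_1Y_1^2]>\psi(1)$. Hence $\lambda^*>1$.

Consequently, in probability,

$$\Lambda(\mathbf Z)\to\lambda_0,\qquad\Lambda([\sigma\circ Y,\mathbf Z])\to\lambda_1>\lambda_0. \tag{13}$$

From now on we condition on $Y$. We restrict $Y$ to sets of probability tending to one on which $|Y|^2/n\to1$ and (13) holds in conditional probability.

**Step 3: two exact fits are correlated.** For $a\in[1,2]$ put

$$\Xi_a=2^{-n}\sum_\sigma T_\sigma^{an/2}.$$

Let $\langle\cdot\rangle_a$ average over independent sign vectors with weights proportional to $T_\sigma^{an/2}$. The case $a=1$ is the law in Step 1.

Draw $S$, and then draw $\sigma$ with these weights. The Wishart law is invariant under conjugation by sign matrices, so $\sigma$ is marginally uniform. Given $\sigma$, the matrix $S$ therefore has density $T_\sigma^{an/2}/\Xi_a$ relative to the Wishart law.

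Given $\sigma$, choose an orthogonal $O$ with last column $e_\sigma$. Write $O^\top SO=\Gamma\Gamma^\top$ in Cholesky form. Then $T_\sigma=\Gamma_{nn}^2$.

Let $\mu_a$ be the law in Theorem A.1(iv), modified so that $\Gamma_{nn}^2\sim\chi^2_{p-n+1+an}$. It satisfies the hypothesis of Theorem A.2. The conditional law $\nu_a$ of $\Gamma$ given $\sigma$ has density proportional to $1/\Xi_a$ relative to $\mu_a$.

For each sign vector $\sigma'$, define the unit vector $v_{\sigma'}=T_{\sigma'}^{1/2}(O\Gamma)^{-1}e_{\sigma'}$. Put

$$\Omega=\langle v_{\sigma'}v_{\sigma'}^\top\rangle_a,\qquad\omega_a=\|\Omega\|_F^2=\big\langle(v_{\sigma'}^\top v_{\sigma''})^2\big\rangle_a\le1.$$

The quantity $\omega_a$ depends on $S$ but not on $O$. Differentiation gives $d\log T_{\sigma'}=2v_{\sigma'}^\top\Gamma^{-1}(d\Gamma)v_{\sigma'}$. Hence

$$d\log\Xi_a=an\operatorname{tr}(\Omega\,\Gamma^{-1}d\Gamma),\qquad|\nabla\log\Xi_a|^2\le a^2n^2\|S^{-1}\|\,\omega_a. \tag{14}$$

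For each $\sigma$, couple $\Gamma\sim\nu_a$ and $\Gamma'\sim\mu_a$ optimally. Theorem A.2, the Cauchy–Schwarz inequality and Theorem A.1(v) give

$$\mathbb E\|\Gamma-\Gamma'\|_F^2\le a^2n^2\,\mathbb E\big[\|S^{-1}\|\omega_a\big]\le Cn\sqrt{\mathbb E\omega_a}. \tag{15}$$

After averaging over $\sigma$, the matrix $O\Gamma\Gamma^\top O^\top$ has the law of $\mathbf Z\mathbf Z^\top$. The matrix $O\Gamma'\Gamma'^\top O^\top$ has the law of $\mathbf Z\mathbf Z^\top+\chi^2_{an}e_\sigma e_\sigma^\top$, where $\mathbf Z$, $\chi^2_{an}$ and the uniform $\sigma$ are independent. The latter matrix has the factor $[(\chi^2_{an})^{1/2}e_\sigma,\mathbf Z]$, which is within $(\sqrt a-1+o_P(1))\sqrt n$ of $[\sigma\circ Y,\mathbf Z]$.

All these factors have norm at most $C\sqrt n$ with probability tending to one. By (12) and (13), there is $\delta_0>0$ such that

$$\Lambda(O\Gamma')-\Lambda(O\Gamma)\ge(\lambda_1-\lambda_0)/2$$

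with probability tending to one, uniformly for $a\in[1,1+\delta_0]$. Applying (12) again, $\|\Gamma-\Gamma'\|\ge c\sqrt n$ with probability tending to one. Comparison with (15) gives a constant $c_0\in(0,1)$ such that, for large $n$,

$$\mathbb E\omega_a\ge c_0\qquad(1\le a\le1+\delta_0). \tag{16}$$

**Step 4: correlation lowers $T_\sigma$.** Condition on $\sigma$ and on all entries of $\Gamma$ except $x=\Gamma_{nn}$. Then $x$ has density proportional to $x^{p-n+an}e^{-x^2/2}/\Xi_a$.

The vector $v_\sigma$ is the last coordinate vector. So (14) gives $x\,\partial_x\log\Xi_a=an\,v_\sigma^\top\Omega v_\sigma$. Integrate the derivative of $x$ times this density over $(0,\infty)$. The boundary terms vanish because $x^{an}/\Xi_a\le2^n$. Averaging over the conditioning variables gives the identity

$$\mathbb E\langle T_\sigma\rangle_a=p-n+1+an\,(1-\mathbb E\omega_a). \tag{17}$$

Put $\delta=\min(\delta_0,c_0/4)$. By (16) and (17), $\mathbb E\langle T_\sigma\rangle_a\le p-c_0n/2$ for $a\in[1,1+\delta]$ and large $n$.

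**Step 5: from the mean to high probability.** We have $\partial_a\log\Xi_a=\frac n2\langle\log T_\sigma\rangle_a$. Jensen's inequality therefore gives

$$\mathbb E\log(\Xi_{1+\delta}/\Xi_1)\le\frac{\delta n}2\log(p-c_0n/2).$$

Apply the variance bound of Theorem A.2 to the unmodified law in Theorem A.1(iv). With (14) and Theorem A.1(v), it gives $\operatorname{Var}\log\Xi_a=O(n)$. Markov's inequality now yields

$$\big\langle\mathbf 1\{T_\sigma>p-c_0n/4\}\big\rangle_1\le\frac{\Xi_{1+\delta}/\Xi_1}{(p-c_0n/4)^{\delta n/2}}\le\Big(\frac{p-c_0n/2}{p-c_0n/4}\Big)^{\delta n/2}e^{O_P(\sqrt n)}.$$

The right side tends to zero in probability. By (11), $\hat\theta^2\ge\gamma/(\gamma-c_0/4)-o_P(1)$. This proves (b).

**Step 6: the case $\gamma>2$.** Choose $\tau=\tau_n\to0$ so fast that two conditions hold. First, the law of $\hat\theta$ under (2) is within $o(1)$ of its exact-fit limit in the Lévy metric. Second, replacing the half-normal density by its smoothed version $f_1$ changes the law of the sample by $o(1)$ in total variation. We may then take $f_0=f_1$.

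For $\theta\ge1$ we have $f_1\le\theta f_\theta$, since this holds before smoothing. Condition A1 holds, and the proof of (10) did not use B1. Apply (10) with $B=[1,1+1/n]$ and $\kappa'=1/n$. This gives $1/\mathcal M(\Theta)=O_P(n)$.

Fix $\eta>0$, and let $E_n$ be the event that $|Y|/\sqrt n$ is within $\eta$ of 1. Its probability tends to one. Under $f_\theta$ with $|\theta-1|>2\eta$, chi-square tail bounds give it probability at most $e^{-cn}$, uniformly in $\theta$. Since $\mathbb E(L_\theta\mid Y)=1$,

$$\mathbb E\big[\mathbf 1_{E_n}\,\mathcal M(|\theta-1|>2\eta)\big]\le e^{-cn}.$$

Dividing by $\mathcal M(\Theta)$ proves (c). ∎

## References

Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. *Annals of Statistics*, 37.

Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*.

Chai, J., Fan, J. and Gu, Y. (2026). Neural generative distributional regression. arXiv:2605.02062.

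Eaton, M. L. (1989). *Group Invariance Applications in Statistics*. IMS.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics*, 28.

Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Review*, 53.

Harel, I., Hoza, W. M., Vardi, G., Evron, I., Srebro, N. and Soudry, D. (2024). Provable tempered overfitting of minimal nets and typical nets. arXiv:2410.19092.

Kovačević, F., Zhang, Y. and Mondelli, M. (2025). Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery. arXiv:2502.01583.

Lu, Y. M. and Li, G. (2020). Phase transitions of spectral initialization for high-dimensional non-convex estimation. *Information and Inference*, 9.

Mondelli, M. and Montanari, A. (2019). Fundamental limits of weak recovery with applications to phase retrieval. *Foundations of Computational Mathematics*, 19.

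Montanari, A. and Zhou, K. (2022). Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526.

Muirhead, R. J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley.

Nakkiran, P. and Bansal, Y. (2020). Distributional generalization: a new kind of generalization. arXiv:2009.08092.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics*, 48.

Shen, X. and Meinshausen, N. (2025). Engression: extrapolation through the lens of distributional regression. *Journal of the Royal Statistical Society B*, 87.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses*. Springer.

Troiani, E., Dandi, Y., Defilippis, L., Zdeborová, L., Loureiro, B. and Krzakala, F. (2024). Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.

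Walker, S. (2004). New approaches to Bayesian consistency. *Annals of Statistics*, 32.

Wu, K. and Politis, D. N. (2024). Deep limit model-free prediction in regression. arXiv preprint.

Zhou, X., Jiao, Y., Liu, J. and Huang, J. (2023). A deep generative approach to conditional sampling. *Journal of the American Statistical Association*, 118.
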